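\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathfrak N}
\newcommand{\C}{\mathbf C}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\car}{\mathbf 1}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\WKR}{\mathcal W_{\mathrm{KR}}}
\newcommand{\Wc}{\mathcal W_{c}}
\newcommand{\Gin}{\mathfrak G}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[A short proof of the transport bound between DPP]{A short proof of the
  Kantorovitch-Rubinstein bound between determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the bound of Decreusefond and Moroz on the
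  Kantorovitch-Rubinstein distance between two determinantal point processes.
  The stochastic domination theorem on which it rested is obtained here by
  expanding one determinant along a column. We make explicit a hypothesis
  missing from the original statement, and we show that for arbitrary kernels
  the distance is at most the trace norm of their difference.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Determinantal point processes (DPP) go back to the work of Macchi \cite{Mac} on
fermions. The law of such a process is encoded by an integral operator, which
has to be truncated or otherwise approximated before anything can be simulated.
One then wants to know how many points are affected. The
Kantorovitch-Rubinstein distance $\WKR$ measures this: it is the least possible
mean number of points by which two coupled configurations differ.

The main estimate of Decreusefond and Moroz \cite[Theorem~8]{DM} concerns two
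DPP $\mu$ and $\nu$ on a compact subset of $\R^k$ whose ranked eigenvalues
satisfy $\lambda_n^\nu\le\lambda_n^\mu$. It reads
\begin{equation}
  \label{eq:DM}
  \WKR(\mu,\nu)\le\sum_{n\ge0}|\lambda_n^\mu-\lambda_n^\nu|.
\end{equation}
Their proof uses the same eigenfunctions for both kernels. Their statement omits
this hypothesis, and is false without it (Remark~\ref{rem:false}). We prove
\eqref{eq:DM}, with equality, under the weaker hypothesis that the kernels are
ordered as operators, and on any Polish space (Theorem~\ref{thm:main}). We also
give the term to be added when nothing is assumed on the eigenfunctions
(Corollary~\ref{cor:general}).

The proof in \cite{DM} writes both processes as Bernoulli mixtures of projection
processes \cite{HKPV}, couples each pair of components by a domination theorem
of Goldman \cite{Gol}, and glues the couplings together. The difficulty lies in
the domination theorem, which says that a larger kernel gives a stochastically
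larger process. Goldman derives it by discretization from the case of a finite
ground set. That case is a theorem of Lyons \cite{Ly03}, extended to
non-commuting kernels by Borcea, Br\"and\'en and Liggett \cite{BBL}; see
\cite{Ly14} for a streamlined account. The simplest earlier proof of domination
that we know, and the closest to ours, is that of Tripathi
\cite[Section~3.3]{Tri}. It treats projections of finite rank directly in the
continuum. It considers increasing events and has two stages: an $L^2$ estimate,
then a Cauchy-Schwarz argument which requires a second computation with
determinants.

Our observation is that for \emph{decreasing} events the second stage is not
needed. If a configuration belongs to such an event, so do all the
configurations which occur in the cofactor expansion of its determinant. This
gives a pointwise inequality, and it remains to integrate it. The whole proof of
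\eqref{eq:DM} then uses 1) no discretization and no result on discrete DPP, 2)
no Bernoulli mixture, 3) no gluing of conditional couplings. Besides linear
algebra and integration, it calls only on Strassen's theorem, which the earlier
routes also need to produce a coupling. Even that is unnecessary for the dual
form of the distance (Remark~\ref{rem:dual}).

Several ingredients are borrowed. The sign computation in
Lemma~\ref{lem:projection} is the classical proof that a fermionic creation
operator is a contraction, and it is also Tripathi's first stage. A similar
passage from a norm bound to a transport plan with prescribed support appears in
\cite{Aar}. Reducing ordered kernels to nested projections by a dilation is an
idea found in \cite[Theorem~2.9]{Ly14}; we need only a finite matrix version of
it. Lyons and Thom \cite{LT} used monotone couplings to estimate distances
between discrete invariant DPP, and Boccato, Pieroni and Trevisan \cite{BPT}
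obtained other bounds from distances between Slater determinant states. We have
not found the trace norm bound of Theorem~\ref{thm:trace} in the literature,
although it follows quickly from domination.

Sections~\ref{sec:dpp} and~\ref{sec:ot} collect what we need about DPP and about
optimal transport. The proof of \eqref{eq:DM} is in Section~\ref{sec:ordered},
and the remainder of Section~\ref{sec:distances} deals with arbitrary kernels
and with the quadratic cost. Section~\ref{sec:simul} returns to the
approximations used in \cite{DM} to simulate the Ginibre process.

\section{Determinantal point processes}
\label{sec:dpp}

We fix a Polish space $E$ with a $\sigma$-finite Borel measure $m$. The set $\NN$
of finite subsets of $E$ carries the $\sigma$-algebra generated by the maps
$\xi\mapsto|\xi\cap A|$, for $A$ Borel. For $u\in L^2(m)$, we write $u\otimes u$
for the operator with kernel $u(x)\overline{u(y)}$. The relation $K\le L$ means
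that $L-K$ is positive semi-definite.

We call $K$ \emph{admissible} if it is a trace class operator on $L^2(m)$ with
$0\le K\le\Id$. Such an operator can be written as $\sum_j u_j\otimes u_j$ with
$\sum_j\|u_j\|^2=\trace K$. After changing the $u_j$ on a null set,
$\sum_j|u_j|^2$ is finite everywhere, and we put
\begin{equation}
  \label{eq:kernel}
  K(x,y)=\sum_{j\ge1}u_j(x)\overline{u_j(y)}.
\end{equation}
The $u_j$ need not be orthogonal. Another decomposition gives the same kernel
$m^{\otimes2}$-a.e. It also gives the same diagonal $m$-a.e., because
$\int_AK(x,x)\dif m=\trace(\car_AK\car_A)$.

\begin{definition}
  The DPP with admissible kernel $K$ is the law $\mu_K$ of a random $\xi\in\NN$
  such that, for every measurable $g:\NN\to\R^+$,
  \begin{equation}
    \label{eq:def}
    \E\sum_{\alpha\subset\xi}g(\alpha)=\sum_{n\ge0}\frac1{n!}\int_{E^n}
    g(\{x_1,\dots,x_n\})\det\bigl(K(x_i,x_j)\bigr)_{i,j\le n}\dif m^{\otimes n}.
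  \end{equation}
  The determinants are its correlation functions. In particular
  $\E|\xi|=\trace K$.
\end{definition}

The process exists for every admissible kernel \cite{Mac,HKPV}. We recall two
standard consequences of the definition, with their justification.

First, let $B\subset\NN$ be measurable and
$g(\alpha)=\sum_{\beta\subset\alpha}(-1)^{|\alpha\setminus\beta|}\car_B(\beta)$,
so that $\sum_{\alpha\subset\xi}g(\alpha)=\car_B(\xi)$. By Hadamard's
inequality, the $n$-th integrand in \eqref{eq:def} is bounded in modulus by
$2^n\prod_iK(x_i,x_i)$, and these bounds contribute $e^{2\trace K}<\infty$ in
total. Hence \eqref{eq:def} applies to $g$ and computes $\mu_K(B)$. This shows
that $\mu_K$ is unique and, by dominated convergence, that
\begin{equation}
  \label{eq:limit}
  \mu_{K_N}(B)\longrightarrow\mu_K(B)
  \quad\text{when the $K_N$ are the partial sums of \eqref{eq:kernel}.}
\end{equation}

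Second, let $\phi_1,\dots,\phi_n$ be orthonormal, and put
\begin{equation*}
  P_n=\sum_{j\le n}\phi_j\otimes\phi_j,\qquad
  D_n(x_1,\dots,x_n)=\det\bigl(\phi_j(x_i)\bigr)_{i,j\le n},\qquad D_0=1.
\end{equation*}
Writing $\car_B(x)$ for $\car_B(\{x_1,\dots,x_n\})$, we have
\begin{equation}
  \label{eq:projection}
  \mu_{P_n}(B)=\frac1{n!}\,\|\car_BD_n\|^2_{L^2(m^{\otimes n})}.
\end{equation}
Indeed, expand $D_n$ along its first $k$ rows. The complementary minors are
orthogonal, with squared norm $(n-k)!$. So the right-hand side of
\eqref{eq:projection} defines a probability whose $k$-th correlation function is
$\sum_{|I|=k}|\det(\phi_j(x_i))_{i\le k,\,j\in I}|^2$. By the Cauchy-Binet
formula, this is $\det(P_n(x_i,x_j))_{i,j\le k}$.

\begin{remark}
  \label{rem:reference}
  In \cite{DM}, $E$ is a compact subset of $\R^k$, so the kernels considered
  there are admissible, and each process has its own reference measure
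  $h\dif x$. Replacing $K(x,y)$ by $\sqrt{h(x)}K(x,y)\sqrt{h(y)}$ and $h\dif x$
  by $\mathrm dx$ changes neither \eqref{eq:def} nor the non-zero eigenvalues.
  Nothing is lost by using a single measure $m$.
\end{remark}

\section{Optimal transport and monotone couplings}
\label{sec:ot}

\begin{definition}
  For two probability measures $\mu$ and $\nu$ on $\NN$,
  \begin{equation*}
    \WKR(\mu,\nu)=\inf\E|\xi\Delta\zeta|,
  \end{equation*}
  where the infimum runs over the pairs $(\xi,\zeta)$ with marginal laws $\mu$
  and $\nu$.
\end{definition}

A subset $B$ of an ordered set is \emph{decreasing} if $\xi\in B$ and
$\zeta\le\xi$ imply $\zeta\in B$.

\begin{theorem}[Strassen \cite{Str}, see {\cite[Theorem~1]{KKO}}]
  \label{thm:strassen}
  Let $\mu$ and $\nu$ be probability measures on a Polish space with a closed
  partial order. If $\mu(B)\le\nu(B)$ for every decreasing Borel set $B$, there
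  is a pair $(\xi,\zeta)$ with marginal laws $\mu$ and $\nu$ such that
  $\zeta\le\xi$ almost surely.
\end{theorem}

This applies to $\NN$ ordered by inclusion. Indeed, $\NN$ is a Borel subset of
the space of finite integer-valued measures on $E$, which is Polish for the weak
topology and whose natural order is closed.

\section{Distances between DPP}
\label{sec:distances}

\subsection{Ordered kernels}
\label{sec:ordered}

Everything rests on the following lemma.

\begin{lemma}
  \label{lem:projection}
  Let $\phi_1,\dots,\phi_n$ be orthonormal. For every decreasing event
  $B\subset\NN$,
  \begin{equation*}
    \mu_{P_n}(B)\le\mu_{P_{n-1}}(B).
  \end{equation*}
\end{lemma}

\begin{proof}
  The function $F=\car_BD_{n-1}$ is antisymmetric on $E^{n-1}$. For $x\in E^n$,
  let $x^i$ be $x$ without its $i$-th coordinate, and put
  \begin{equation*}
    T_i(x)=(-1)^{n+i}\phi_n(x_i)F(x^i).
  \end{equation*}
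  If $\car_B(x)=1$, then $\car_B(x^i)=1$ for every $i$, and $\sum_iT_i(x)$ is the
  expansion of $D_n(x)$ along its last column. Hence
  $|\car_BD_n|\le|\sum_iT_i|$ everywhere.

  Let $i<j$ and let $y$ be $x$ without $x_i$ and $x_j$. By antisymmetry,
  $F(x^i)=(-1)^{j-2}F(x_j,y)$ and $F(x^j)=(-1)^{i-1}F(x_i,y)$. Integrating first
  in $x_i$ and $x_j$,
  \begin{equation*}
    \langle T_i,T_j\rangle=-\int_{E^{n-2}}\Bigl|\int_EF(t,y)\overline{\phi_n(t)}
    \dif m(t)\Bigr|^2\dif m^{\otimes(n-2)}(y)\le0.
  \end{equation*}
  Therefore $\|\car_BD_n\|^2\le\sum_i\|T_i\|^2=n\,\|\car_BD_{n-1}\|^2$. Divide by
  $n!$ and use \eqref{eq:projection}.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Let $K\le L$ be admissible, $\nu=\mu_K$ and $\mu=\mu_L$. Let
  $(\lambda_n^\nu)$ and $(\lambda_n^\mu)$ be the non-increasing sequences of
  eigenvalues of $K$ and $L$, with multiplicities. Then
  \begin{equation*}
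    \WKR(\mu,\nu)=\trace(L-K)=\sum_{n\ge0}|\lambda_n^\mu-\lambda_n^\nu|.
  \end{equation*}
  This holds in particular when $\lambda_n^\nu\le\lambda_n^\mu$ and the two
  kernels have the same $n$-th eigenfunction, for every $n$.
\end{theorem}

\begin{proof}
  We claim that for every decreasing event $B$,
  \begin{equation}
    \label{eq:domination}
    \mu_L(B)\le\mu_K(B).
  \end{equation}
  Decompose $K$ and $L-K$ as in \eqref{eq:kernel}; interlacing the two series
  decomposes $L$. By \eqref{eq:limit}, we may truncate both series, and so assume
  that
  \begin{equation*}
    K=\sum_{j\le k}u_j\otimes u_j,\qquad L=\sum_{j\le n}u_j\otimes u_j,
    \qquad k\le n.
  \end{equation*}
  Let $U:\C^n\to L^2(m)$ send the basis vector $e_j$ to $u_j$. Since
  $UU^*=L\le\Id$, we have $U^*U\le\Id$. The vectors
  \begin{equation*}
    \phi_j=Ue_j\oplus(\Id-U^*U)^{1/2}e_j
  \end{equation*}
  are then orthonormal in $L^2(m)\oplus\C^n$. This is the $L^2$ space of $E$
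  enlarged by $n$ new points of mass one. On $E\times E$, the kernels $P_k$ and
  $P_n$ built from the $\phi_j$ are equal to $K$ and $L$. By \eqref{eq:def}, the
  map $\xi\mapsto\xi\cap E$ thus sends $\mu_{P_k}$ to $\mu_K$ and $\mu_{P_n}$ to
  $\mu_L$. Applying Lemma~\ref{lem:projection} $n-k$ times to the decreasing
  event $\{\xi:\xi\cap E\in B\}$ gives \eqref{eq:domination}.

  Return to the given kernels. Every coupling of $\mu$ and $\nu$ satisfies
  \begin{equation*}
    \E|\xi\Delta\zeta|\ge\E|\xi|-\E|\zeta|=\trace(L-K),
  \end{equation*}
  with equality if $\zeta\subset\xi$ almost surely. Such a coupling exists by
  \eqref{eq:domination} and Theorem~\ref{thm:strassen}. Finally,
  $\lambda_n^\nu\le\lambda_n^\mu$ by the min-max principle, whence the second
  equality.
\end{proof}

The proof of \eqref{eq:DM} is now complete, and nothing below is needed for it.

\begin{remark}
  \label{rem:false}
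  An order between the eigenvalues alone does not imply \eqref{eq:DM}. On
  $[0,2]$ with Lebesgue measure, the projections on $\car_{[0,1]}$ and on
  $\car_{[1,2]}$ have the same eigenvalues. Each process has one point, uniform
  in its own interval, so their distance is~$2$.
\end{remark}

\begin{remark}
  \label{rem:dual}
  In \cite{DM}, $\WKR$ is also expressed as the supremum of
  $\int f\dif\mu-\int f\dif\nu$ over the measurable $f$ such that
  $|f(\xi)-f(\zeta)|\le|\xi\Delta\zeta|$. For this expression,
  Theorem~\ref{thm:strassen} is not needed. Both functions
  $|\xi|\pm(f(\xi)-f(\emptyset))$ are non-negative and increasing. Applying
  \eqref{eq:domination} to their sublevel sets gives
  $|\int f\dif\mu-\int f\dif\nu|\le\trace(L-K)$, with equality for
  $f(\xi)=|\xi|$.
\end{remark}

\subsection{Arbitrary kernels}
\label{sec:arbitrary}

Two kernels which are not comparable can be joined by small steps going
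alternately up and down. We use the triangle inequality for $\WKR$, which follows
from the gluing lemma \cite[Lemma~7.6]{Vil}, and we write $\|\cdot\|_1$ for the
trace norm.

\begin{theorem}
  \label{thm:trace}
  For all admissible $K$ and $L$,
  \begin{equation*}
    \WKR(\mu_K,\mu_L)\le\|K-L\|_1.
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $H_+$ and $H_-$ be the positive and negative parts of $L-K$. Both are at
  most $\Id$, and $\trace H_++\trace H_-=\|K-L\|_1$. For $N\ge1$, put
  \begin{align*}
    A_j&=\frac{(N-j)K+jL}{N+1} &&(0\le j\le N),\\
    C_j&=A_j+\frac{H_+}{N+1}=A_{j+1}+\frac{H_-}{N+1} &&(0\le j<N).
  \end{align*}
  These operators are admissible because $0\le A_j\le\frac N{N+1}\Id$, and
  \begin{equation*}
    K\ge A_0\le C_0\ge A_1\le\dots\le C_{N-1}\ge A_N\le L.
  \end{equation*}
  Theorem~\ref{thm:main}, applied to each consecutive pair, yields
  \begin{equation*}
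    \WKR(\mu_K,\mu_L)\le\frac{\trace K+N\|K-L\|_1+\trace L}{N+1}.
  \end{equation*}
  Let $N$ go to infinity.
\end{proof}

\begin{corollary}
  \label{cor:general}
  Let $\mu$ and $\nu$ be the DPP with admissible kernels
  $\sum_n\lambda_n^\mu\,\phi_n\otimes\phi_n$ and
  $\sum_n\lambda_n^\nu\,\psi_n\otimes\psi_n$, where $(\phi_n)$ and $(\psi_n)$ are
  orthonormal families. Then
  \begin{equation*}
    \WKR(\mu,\nu)\le\sum_n|\lambda_n^\mu-\lambda_n^\nu|
    +2\sum_n\min(\lambda_n^\mu,\lambda_n^\nu)
    \sqrt{1-|\langle\phi_n,\psi_n\rangle|^2}.
  \end{equation*}
\end{corollary}

\begin{proof}
  Let $P=\phi\otimes\phi$ and $Q=\psi\otimes\psi$ for unit vectors $\phi,\psi$.
  The self-adjoint operator $P-Q$ has rank at most two and trace zero, and its
  square has trace $2-2|\langle\phi,\psi\rangle|^2$. Hence
  $\|P-Q\|_1=2\sqrt{1-|\langle\phi,\psi\rangle|^2}$. Moreover,
  $\|aP-bQ\|_1\le|a-b|+\min(a,b)\|P-Q\|_1$ for $a,b\ge0$. Sum over $n$ and apply
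  Theorem~\ref{thm:trace}.
\end{proof}

With common eigenfunctions, \eqref{eq:DM} thus holds without any order between
the eigenvalues. The corollary is an equality in the example of
Remark~\ref{rem:false}.

\subsection{The quadratic cost}
\label{sec:quadratic}

Let $E\subset\R^k$ be compact, with diameter $\delta$. The other transport cost
studied in \cite{DM} is $\Wc(\mu,\nu)=\inf\E\,c(\xi,\zeta)$. Here $c(\xi,\zeta)$
is the minimum of $\frac12\sum_{x\in\xi}\|x-\sigma(x)\|^2$ over the bijections
$\sigma:\xi\to\zeta$, and is infinite if there is none.

\begin{corollary}
  \label{cor:quadratic}
  Let $P$ and $Q$ be the projections associated with two orthonormal families
  $(\phi_j)_{1\le j\le M}$ and $(\psi_j)_{1\le j\le M}$. Then
  \begin{equation*}
    \Wc(\mu_P,\mu_Q)\le\frac{\delta^2}2\sum_{j=1}^M
    \sqrt{1-|\langle\phi_j,\psi_j\rangle|^2}.
  \end{equation*}
\end{corollary}

\begin{proof}
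  Both configurations have $M$ points. A bijection which fixes $\xi\cap\zeta$
  shows that $c(\xi,\zeta)\le\delta^2|\xi\Delta\zeta|/4$. Apply
  Corollary~\ref{cor:general}.
\end{proof}

\begin{remark}
  \label{rem:moduli}
  This is a substitute for \cite[Theorem~13]{DM}, which bounds the same quantity
  by the sum of the quadratic transport costs between $|\phi_j|^2\dif m$ and
  $|\psi_j|^2\dif m$. That bound is false. On $[0,1]$, it vanishes for the
  families $(1,e^{2i\pi x})$ and $(1,e^{4i\pi x})$. Yet the two processes have
  densities $1-\cos2\pi(x-y)$ and $1-\cos4\pi(x-y)$, under which
  $f(\{x,y\})=\cos2\pi(x-y)$ has means $-1/2$ and $0$. Since
  $|f(\xi)-f(\zeta)|\le4\pi\sqrt{c(\xi,\zeta)}$, we get $\Wc\ge(8\pi)^{-2}$. We
  believe that this failure was already noticed in \cite{BPT}, and we claim no
  priority for it.
\end{remark}

\section{Application to simulation}
\label{sec:simul}

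The restriction $\Gin^R$ of the Ginibre process to the centered disc of radius
$R$ has normalized eigenfunctions $\phi_n^R(z)$ proportional to
$z^ne^{-|z|^2/2}$, for $n\ge0$. Its eigenvalues are
\begin{equation*}
  \lambda_n^R=\frac1{n!}\int_0^{R^2}t^ne^{-t}\dif t=\mathbf P(Z>n),
\end{equation*}
where $Z$ is a Poisson variable of mean $R^2$. Keeping only the indices $n<N$
defines a process $\Gin_N^R$. The next result identifies the truncation error and
recovers \cite[Theorem~14]{DM}, where the constant is $\sqrt{2/\pi}>2/e$.

\begin{theorem}
  \label{thm:ginibre}
  For $0<c<R$ and every integer $N\ge(R+c)^2$,
  \begin{equation*}
    \WKR(\Gin^R,\Gin_N^R)=\E(Z-N)^+\le\frac2e\,Re^{-c^2}.
  \end{equation*}
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:main}, the distance is
  $\sum_{n\ge N}\mathbf P(Z>n)=\E(Z-N)^+$. This is at most
  $\frac12\E|Z-R^2|\le R/2$, which is enough when $c\le1/2$, because
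  $2e^{-5/4}>1/2$. When $c>1/2$, take $t=2\log(1+c/R)$, so that
  $t\ge2c/(R+c)\ge1/(2R)$. From $x^+\le e^{tx}/(et)$, we obtain
  \begin{equation*}
    \E(Z-N)^+\le\frac{e^{R^2(e^t-1)-tN}}{et}
    \le\frac{2R}e\,e^{2Rc+c^2-2c(R+c)}=\frac2e\,Re^{-c^2}.\qedhere
  \end{equation*}
\end{proof}

The algorithm of \cite{DM} also replaces $\phi_n^R$ by
$\car_{R_n}\phi_n^R/\sqrt{p_n}$, where $R_n$ is a centered annulus and
$p_n=\int_{R_n}|\phi_n^R|^2>0$. The quadratic error bound given there for this
step relies on the theorem discussed in Remark~\ref{rem:moduli}, and we do not
recover it. We do get a guarantee in terms of $\WKR$. Integration over the angle
shows that the new functions are still orthonormal, and the $n$-th one has scalar
product $\sqrt{p_n}$ with $\phi_n^R$. For $c$ and $N$ as above,
Corollary~\ref{cor:general} shows that the process $\widetilde\Gin_N^R$ obtained
after both approximations satisfies
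\begin{equation*}
  \WKR(\Gin^R,\widetilde\Gin_N^R)\le\frac2e\,Re^{-c^2}
  +2\sum_{n<N}\lambda_n^R\sqrt{1-p_n}.
\end{equation*}

\end{document}
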